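\documentclass[11pt]{article}
\usepackage{amsthm,amsmath,amssymb,natbib}
\usepackage[colorlinks,citecolor=blue,urlcolor=blue]{hyperref}

\newcommand{\cE}{\mathcal{E}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\sign}{\mathop{\mathrm{sign}}}
\newcommand{\epr}{\hfill$\blacksquare$\par\medskip}

\newtheorem{TH1}{Theorem}
\newtheorem{cor}{Corollary}
\newtheorem{lem}{Lemma}

\begin{document}
\title{The Cost of Positive Definiteness under Approximate Sparsity}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

{\bf Introduction.} \citet{RT12}, cited below as [RT], consider $p\times p$ covariance matrices with unit diagonal and $\sum_{i\ne j}|\sigma_{ij}|^q\le R$, where $q$ may be as large as $2$. With $n$ observations, soft thresholding at a level $\tau$ of order $\sqrt{(\log p)/n}$ has Frobenius error $O(\psi)$ and keeps $O(k)$ off-diagonal entries, where
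\begin{equation}\label{EQ:psik}
\psi=(R\tau^{2-q})^{1/2},\qquad k=R\tau^{-q}.
\end{equation}
Their passage from exact to approximate sparsity (Corollary~1 in [RT]) rests on Stechkin's inequality. Write $|A|_q$ for the $\ell_q$ norm of the off-diagonal part of $A$, and call the number $|A|_0$ of its non-zero off-diagonal entries the {\it size} of $A$. For $0<q<2$ and any $k\ge1$, deleting the off-diagonal entries of modulus at most $|A|_qk^{-1/q}$ leaves a matrix $S$ with
\begin{equation}\label{EQ:stechkin}
|S|_0\le k,\qquad \|S-A\|\le |A|_q\,k^{\frac12-\frac1q},
\end{equation}
where $\|\cdot\|$ is the Frobenius norm.

Neither operation returns a covariance matrix in general. Projection on the positive semi-definite (PSD) cone preserves the accuracy but may fill in all the zeros. We therefore ask {\it how large a PSD matrix must be in order to be as accurate as thresholding on an $\ell_q$ ball.} It must be larger by a polynomial factor, and our results describe this factor.
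\begin{itemize}
\item[($a$)] {\it Optimal sizes.} For $4/3\le q<2$, under conditions \eqref{EQ:ass} below, the smallest size of a PSD estimator with error $O(\psi)$ is
\begin{equation}\label{EQ:kplus}
k^+=k\,(p^2/k)^{2-2/q},
\end{equation}
up to a factor $p^{o(1)}$. When the $\ell_q$ constraint is imposed on each column, the same holds for all $1<q<2$. For example, let $q=3/2$, $R=p$, and let $n$ be a small power of $p$. Thresholding keeps about $n^{3/4}$ entries per row, while a PSD estimator needs about $n^{1/4}p^{2/3}$.
\item[($b$)] {\it Stechkin's inequality in the PSD cone.} If $A$ and $S$ are required to be PSD, then \eqref{EQ:stechkin} fails by a power of $k$ for {\it every} $0<q<2$, already for matrices of rank one. For $4/3\le q<2$, the correct dimension-free size is $k^{3-2/q}$, up to constants. For $q<4/3$ our upper and lower exponents differ.
\item[($c$)] {\it Penalization under the PSD constraint.} Soft thresholding solves an $\ell_1$-penalized least squares problem. For $q>1$, adding the PSD constraint to this problem can raise the worst-case error to that of the constant estimator $I_p$, again up to a factor $p^{o(1)}$.
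\end{itemize}

Positive definite $\ell_1$-penalized estimators were proposed by \citet{Rot12} and by \citet{XMZ12}, who bound their Frobenius error for exactly sparse matrices. \citet{GR12} show that thresholding does not preserve positive definiteness, and \citet{DP26} show that the entrywise thresholding rules that do preserve it must shrink the signal severely. These negative results concern entrywise rules. The lower bounds below apply to every PSD matrix, with any support, even one chosen with knowledge of $\Sigma$.

We write $\langle A,B\rangle=\sum_{i,j}a_{ij}b_{ij}$, and $A\succeq B$ if $A-B$ is PSD. The largest $\ell_1$ norm of a column of $A$ is $\|A\|_1$, and $a_{(j)}$ is the $j$th column with the diagonal entry removed. The vector of $s$ ones is $\one_s$, and $J_s=\one_s\one_s^\top$. The two classes of [RT] are
$$
\cG_q^{(0)}(R)=\big\{\Sigma\succeq0:\ |\Sigma|_q^q\le R,\ \sigma_{ii}=1\ \forall i\big\},
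$$
$$
\cG_q^{(1)}(\rho)=\big\{\Sigma\succeq0:\ \max_j|\sigma_{(j)}|_q^q\le \rho,\ \sigma_{ii}=1\ \forall i\big\},
$$
so that $\cG_q^{(1)}(R/p)\subset\cG_q^{(0)}(R)$. Unlike [RT], we allow singular matrices. This is harmless: in the lower bounds $\Sigma$ can be replaced by $(1-\varepsilon)\Sigma+\varepsilon I_p$, and adding $\varepsilon I_p$ to an estimator does not change its size. The diagonal of an estimator is unrestricted, and errors on the diagonal count in the loss.

\medskip

{\bf Frobenius norm and positivity.} Deleting a part $E$ of a PSD matrix may destroy positivity, but replacing it by some $F\succeq E$ cannot. The following lemma provides a sparse $F$. It is a consequence of the spectral sparsification theorem of \citet{BSS12}. A choice of weights in the proof brings in the exponent $4/3$.

\begin{lem}\label{LEM:major}
Let $E$ be a symmetric $p\times p$ matrix with zero diagonal and let $d\ge1$ be an integer. There exists a symmetric $F\succeq E$ such that $|F|_0\le 8dp$ and
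$$
\|F-E\|^2\le\frac{128}{d}\min\big\{p\|E\|_1^2,\ |E|_{4/3}^2\big\}.
$$
\end{lem}
\noindent{\sc Proof.} Let $L=\sum_l v_lv_l^\top$ be a finite sum with $v_l\in\R^p$, and let $\beta>1$ be an integer. Theorem~3.1 in \citet{BSS12}, applied to the vectors $L^{-1/2}v_l$ in the range of $L$, gives numbers $s_l\ge0$, at most $\beta p$ of them non-zero, such that $L'=\sum_ls_lv_lv_l^\top$ satisfies
$$
L\preceq L'\preceq\Big(\frac{\sqrt\beta+1}{\sqrt\beta-1}\Big)^2L .
$$
For $\beta=4d$ we get $0\preceq L'-L\preceq 8d^{-1/2}L$. By monotonicity of eigenvalues, $\|L'-L\|^2\le64\|L\|^2/d$.

Give each non-zero row $i$ of $E$ a weight $w_i>0$. For each $i<j$ with $e_{ij}\ne0$, take the vector whose $i$th and $j$th coordinates are
$$
(|e_{ij}|w_j/w_i)^{1/2}\quad\text{and}\quad \sign(e_{ij})\,(|e_{ij}|w_i/w_j)^{1/2},
$$
the others being zero. Then $L=G+E$, where $G$ is diagonal with entries $g_i=\sum_j|e_{ij}|w_j/w_i$. The matrix $F=L'-G$ has size at most $8dp$, and $F-E=L'-L\succeq0$.

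It remains to bound $\|L\|^2=\|G\|^2+\|E\|^2$. If all $w_i=1$, both terms are at most $p\|E\|_1^2$. Alternatively, put $r_i=\sum_j|e_{ij}|^{4/3}$ and $w_i=r_i^{1/4}$. H\"older's inequality gives $g_i\le r_i^{1/2}(\sum_jr_j)^{1/4}$. Hence $\|G\|^2\le(\sum_jr_j)^{3/2}=|E|_{4/3}^2$, and also $\|E\|\le|E|_{4/3}$.
\epr

{\bf Lower bounds on the size of PSD approximations.} The statements of this section are deterministic. Here $\tau>0$ is a free parameter, and $\psi,k,k^+$ are given by \eqref{EQ:psik} and \eqref{EQ:kplus}.

\begin{TH1}\label{TH:low}
Fix $1<q<2$, $\eta>0$ and $K\ge1$. Let $p\ge p_0(q,\eta,K)$ and assume that
\begin{equation}\label{EQ:ass}
\tau\le p^{-\eta},\qquad R\tau^{1-q}\ge p^{1+\eta},\qquad k\le p^2 .
\end{equation}
Then there exists $\Sigma\in\cG_q^{(1)}(R/p)$ such that every PSD matrix $S$ with $\|S-\Sigma\|\le K\psi$ satisfies
\begin{equation}\label{EQ:low}
|S|_0\ge p^{-\eta}k^+\qquad\text{and}\qquad |S|_1\ge p^{-\eta}R^{1/q}p^{2-2/q}.
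\end{equation}
\end{TH1}

By H\"older's inequality, $|\Sigma|_1\le R^{1/q}p^{2-2/q}$ on all of $\cG_q^{(0)}(R)$. Thus every PSD matrix near this $\Sigma$ has almost the largest $\ell_1$ norm that the class allows.

For the proof we need a sparse matrix $T$ that is close to the PSD cone but is separated from it by a PSD matrix $Y_0+Y_1$, where $Y_0$ has small norm and $Y_1$ has uniformly small entries. We construct them from the Reed--Solomon codewords whose coordinates all lie in given random sets. Such sets of codewords were studied, for other purposes, by \citet{YZ22}. Our use of them is modeled on the duality between one-sided approximation and pseudorandom distributions \citep{Baz09,DETT10}.

\begin{lem}\label{LEM:code}
Fix $1<q<2$ and an integer $D\ge2$. Let $m$ be a sufficiently large power of two and let $N=m^D$. There exist symmetric $N\times N$ matrices $A,T,Y_0,Y_1$ with the following properties.
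\begin{itemize}
\item[$(i)$] $A$ is PSD, its diagonal is constant and at most $m$, and its columns have $\ell_q$ norm at most $m^2/2$.
\item[$(ii)$] Each column of $T$ has at most $m^2$ non-zero entries and $\ell_1$ norm at most $m^2$. Moreover, $\|A-T\|^2\le2N^{2-2/q}$.
\item[$(iii)$] $Y_0+Y_1$ is PSD and $\langle T,Y_0+Y_1\rangle\le-N/2$. Moreover, $\|Y_0\|\le m\sqrt N$, and the entries of $Y_1$ have modulus at most $m^2N^{1/q-1}$.
\end{itemize}
\end{lem}
\noindent{\sc Proof.} Let $V$ be the additive group of polynomials of degree less than $D$ over the field $\F_m$. It has $N$ elements, and its $N$ characters $\chi$ take values $\pm1$. For $f:V\to\R$, put $\hat f(\chi)=N^{-1}\sum_yf(y)\chi(y)$ and let $M(f)$ be the matrix with entries $\hat f(\chi\chi')$. The orthogonal matrix $(\chi(y)/\sqrt N)$ diagonalizes $M(f)$, with eigenvalues $f(y)$. Hence $M(f)\succeq0$ if $f\ge0$, and $\langle M(f),M(g)\rangle=\sum_yf(y)g(y)$.

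Set $\ell=\lceil(2/q-1)\log_2N\rceil$ and $r=2^{-\ell}N$, so that $\ell=O(\log m)$ and $N^{2-2/q}/2\le r\le N^{2-2/q}$. Choose distinct points $a_1,\dots,a_\ell\in\F_m$ and independent uniform signs $\varepsilon_{i,z}$ for $i\le\ell$, $z\in\F_m$. Define
$$
\xi_i(y)=\varepsilon_{i,y(a_i)},\qquad U=\{y\in V:\ \xi_1(y)=\dots=\xi_\ell(y)=1\},
$$
$$
t=\sum_{i=1}^\ell\frac{1-\xi_i}{2}-1,\qquad \nu=2^\ell 1_U=\sum_{I\subset\{1,\dots,\ell\}}\ \prod_{i\in I}\xi_i .
$$
Write $\nu=\nu_0+\nu_1$, where $\nu_0$ collects the terms with $|I|\le2D^2$. Then $|\nu_0|\le\Lambda$, where $\Lambda=(\ell+1)^{2D^2}$. We claim that, with probability tending to one as $m\to\infty$,
\begin{equation}\label{EQ:good}
r/2\le|U|\le2r\qquad\text{and}\qquad\max_\chi|\hat\nu_1(\chi)|\le 8D\Lambda m/\sqrt r .
\end{equation}

We have $\E|U|=r$. For $y\ne y'$, the events $y\in U$ and $y'\in U$ are independent unless $y-y'$ vanishes at some $a_i$, which happens for at most $N^2\ell/m$ pairs. Distinct polynomials agree at fewer than $D$ points, so the joint probability never exceeds $2^{D-2\ell}$. Therefore $\mathrm{Var}|U|\le r+2^Dr^2\ell/m=o(r^2)$, which gives the first part of \eqref{EQ:good}.

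For the second part, we start from
$$
\E\,\hat\nu_1(\chi)^{2D}\le N^{-2D}\sum_{y_1,\dots,y_{2D}\in V}\Big|\E\prod_{l=1}^{2D}\nu_1(y_l)\Big| .
$$
Suppose that some $y_l$ differs from all the others. It then agrees with one of them at no more than $2D^2$ of the points $a_i$. Every monomial of $\nu_1(y_l)$ thus contains a sign that occurs in no other factor, and the expectation is zero.

Each remaining tuple takes distinct values $z_1,\dots,z_b$ with multiplicities $h_j\ge2$, so $b\le D$. Let $I_j$ be the set of indices $i$ at which $z_j(a_i)$ differs from all $z_{j'}(a_i)$, $j'\ne j$. Then $|I_j|\ge\ell-D^2$. Let $\zeta_j$ be the indicator that $\xi_i(z_j)=1$ for all $i\in I_j$. The $\zeta_j$ are independent, $\E\zeta_j\le2^{D^2-\ell}$, and $|\nu_1(z_j)|\le2^\ell\zeta_j+\Lambda$. Since $1\le r\le N$ and $2^{D^2}\le\Lambda$, for $h\ge2$ we have
$$
N\,\E(2^\ell\zeta_j+\Lambda)^h\le2^h\big(2^{D^2}r(N/r)^h+N\Lambda^h\big)\le(4\Lambda N/\sqrt r)^h .
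$$
There are at most $(2D)^{2D}$ partitions of $\{1,\dots,2D\}$, and at most $N$ choices of each $z_j$. It follows that $\E\,\hat\nu_1(\chi)^{2D}\le(8D\Lambda/\sqrt r)^{2D}$. By Markov's inequality and a union bound, the second part of \eqref{EQ:good} fails with probability at most $Nm^{-2D}=1/N$.

Fix signs for which \eqref{EQ:good} holds, and put
$$
A=M(t+1_U),\qquad T=M(t),\qquad Y_0=M(\nu_0),\qquad Y_1=M(\nu_1).
$$
The function $t$ equals $-1$ on $U$ and lies in $[0,\ell]$ elsewhere. Hence $A$ is PSD with constant diagonal at most $\ell$, $\|A-T\|^2=|U|\le 2r$, and $\langle T,Y_0+Y_1\rangle=-2^\ell|U|\le-N/2$. Each $\xi_i$ factors through the homomorphism $y\mapsto y(a_i)$, so it has at most $m$ non-zero Fourier coefficients, each of modulus at most one. Consequently, the number of non-zero entries and the $\ell_1$ norm of a column of $T$ are at most $2\ell m$. By H\"older's inequality and Parseval's identity, a column of $A-T$ has $\ell_q$ norm at most $N^{1/q-1/2}(|U|/N)^{1/2}\le\sqrt2$. Finally, $\nu\ge0$ and $\|Y_0\|\le\Lambda\sqrt N$. Since $\ell$ and $\Lambda$ are $o(m)$, these bounds and \eqref{EQ:good} give $(i)$--$(iii)$.
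\epr

\noindent{\sc Proof of Theorem~\ref{TH:low}.} The constants $c,C>0$ below depend only on $q,\eta,K$, and limits are taken as $p\to\infty$. Put $\rho=R/p$ and $d=k/p$. Then
$$
\rho=d\tau^q,\qquad \psi^2=\rho^{2/q}p\,d^{1-2/q},\qquad d\tau\ge p^\eta,\qquad p^{2\eta}\le d\le p .
$$
Fix an integer $D$ with $D\eta\min(2/q-1,\,1-1/q)>10$. Let $s=\lfloor dp^{-\eta}\rfloor$, let $m$ be the largest power of two with $sm^D\le p$, and let $N=m^D$. Then $2^{-D}p<sN\le p$ and $p^{\eta/D}/2\le m\le p^{1/D}$, so Lemma~\ref{LEM:code} applies. Set
$$
\lambda=m^{-2}(\rho/s)^{1/q},\qquad B=\frac{1-\lambda a_{11}}{1-1/s}\ I_N\otimes\Big(I_s-\frac{J_s}{s}\Big),\qquad \Sigma=\lambda A\otimes J_s+B .
$$
Since $\rho/s\le2\tau^qp^\eta\le2$, we have $\lambda a_{11}\le1$, and the scalar factor in $B$ lies in $[0,2]$. Thus $\Sigma$ is PSD with unit diagonal. Also,
\begin{equation}\label{EQ:s}
s^{1-q}/\rho\le2p^{\eta(q-1)}(d\tau)^{-q}\le2p^{-\eta},
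\end{equation}
so that $|\sigma_{(j)}|_q\le\rho^{1/q}/2+2s^{1/q-1}\le\rho^{1/q}$. After appending an identity block of order $p-sN$ we obtain a member of $\cG_q^{(1)}(\rho)$. It suffices to prove \eqref{EQ:low} for the leading $sN\times sN$ block of $S$, which we again call $S$.

Let $T'=\lambda T\otimes J_s+B$. By $(ii)$ and $d\le p$,
$$
\|\Sigma-T'\|^2\le2\lambda^2s^2N^{2-2/q}\le\rho^{2/q}p^{2-2/q}\le\psi^2 .
$$
Hence $\Delta=S-T'$ satisfies $\|\Delta\|\le2K\psi$. Let $W=\sum_{i,j}|\Delta_{ij}|$. The matrix $Y=(Y_0+Y_1)\otimes J_s$ is PSD, so $\langle S,Y\rangle\ge0$. As $\langle B,Y\rangle=0$, property $(iii)$ yields
$$
\lambda s^2N/2\le\langle\Delta,Y\rangle\le2K\psi\,ms\sqrt N+Wm^2N^{1/q-1}.
$$
The squared ratio of the first term on the right to the left-hand side is
$$
\frac{16K^2m^2\psi^2}{\lambda^2s^2N}\le Cm^6(s/d)^{2/q-1}\le Cp^{6/D-\eta(2/q-1)}\to0 .
$$
With $W_0=\rho^{1/q}p^{2-1/q}=R^{1/q}p^{2-2/q}$, we conclude that
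\begin{equation}\label{EQ:W}
W\ge\frac{\rho^{1/q}(sN)^{2-1/q}}{4m^4}\ge cm^{-4}W_0 .
\end{equation}

Observe that $W_0^2/\psi^2=k^+$. By the Cauchy--Schwarz inequality, $\Delta$ has at least $W^2/\|\Delta\|^2\ge cm^{-8}k^+$ non-zero entries. The diagonal and the support of $T'$ account for at most $(m^2+1)sp\le2m^2p^{-\eta}k^+$ of them. Since $m^{10}=o(p^\eta)$, the first inequality in \eqref{EQ:low} follows.

For the second, we use $W\le|S|_1+|T'|_1+\sqrt p\,\|\Delta\|$. Here $|T'|_1\le p(\rho^{1/q}s^{1-1/q}+2)$ and $\sqrt p\,\|\Delta\|\le2Kp\rho^{1/q}$. By \eqref{EQ:s}, the sum of these two terms is at most
$$
Cp\rho^{1/q}s^{1-1/q}\le Cp^{-\eta(1-1/q)}W_0=o(m^{-4}W_0).
$$
Together with \eqref{EQ:W}, this gives $|S|_1\ge p^{-\eta}W_0$.
\epr

The columns of the matrix in Theorem~\ref{TH:low} all obey the same constraint. Global sparsity also allows columns of very different weights, and this creates a second obstruction, which persists for small $q$.

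\begin{TH1}\label{TH:free}
Fix $0<q<2$ and $K\ge1$. The constants below depend only on $q$ and $K$.
\begin{itemize}
\item[$(i)$] For all large $k$ and all $p\ge k$, there exists a $p\times p$ PSD matrix $A$ of rank one such that every PSD matrix $S$ with $\|S-A\|\le K|A|_qk^{1/2-1/q}$ satisfies
$$
|S|_0\ge c\,k^{1+\max(q/4,\ 2-2/q)} .
$$
\item[$(ii)$] Let $q<1$. For all small $\tau$ there is a radius $R$ of order $\tau^{-1-q}$ with the following property. For every $p\ge R$, there exists $\Sigma\in\cG_q^{(0)}(R)$ such that every PSD matrix $S$ with $\|S-\Sigma\|\le K\psi$ satisfies
$$
|S|_0\ge c\,k\,\tau^{-q(1-q)/4}.
$$
\end{itemize}
\end{TH1}

Both parts use a matrix with three groups of variables. The second group is an exact multiple of the first. Its small covariances with the third group are therefore determined by larger entries, and cannot be discarded.

\begin{lem}\label{LEM:three}
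Let $g\le h$ and $m$ be positive integers, and let $a,b>0$ satisfy
\begin{equation}\label{EQ:three}
20\big(b\sqrt{gm/h}+g/\sqrt m\big)<a^2\le g/h .
\end{equation}
Let $u=(\one_g,a\one_h)\in\R^{g+h}$, let $Z$ be either $b^2J_m$ or $mb^2I_m$, and set
$$
A=\begin{pmatrix}uu^\top&b\,u\one_m^\top\\ b\,\one_mu^\top&Z\end{pmatrix}.
$$
Then $A$ is PSD, and every PSD matrix $S$ with $\|S-A\|\le b\sqrt{gm}/4$ has $|S|_0>hm/4$.
\end{lem}
\noindent{\sc Proof.} For the first choice of $Z$ we have $A=vv^\top$ with $v=(u,b\one_m)$, and $mI_m\succeq J_m$ covers the second. Put $\Delta=S-A$ and $\delta=b\sqrt{gm}/4$, and suppose that $|S|_0\le hm/4$.

Among the $h$ rows of the second group, fewer than $h/2$ have more than $m/2$ non-zero entries of $S$ in the third group, and fewer than $h/4$ have $\Delta_{ii}>2\delta/\sqrt h$. Choose a row $i$ with neither property. Let $y$ be the indicator vector of those $j$ in the third group for which $s_{ij}=0$. Let $w$ equal $a/g$ on the first group and zero elsewhere, so that $|w|_2=a/\sqrt g\le h^{-1/2}$. Let $x$ be the $i$th coordinate vector minus $w$. Then $Ax=0$, whence
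$$
x^\top Sx=x^\top\Delta x\le\Delta_{ii}+2\delta|w|_2+\delta|w|_2^2\le5\delta/\sqrt h .
$$
Since $y$ has at least $m/2$ ones,
$$
-x^\top Sy=w^\top Sy\ge abm/2-\delta|w|_2\sqrt m=abm/4 .
$$
The sum $y^\top Sy$ has at most $m+hm/4\le2hm$ non-zero terms. The entries of $Z$ are non-negative with sum $m^2b^2$, so $y^\top Sy\le m^2b^2+\sqrt{2hm}\,\delta$. Now $(x^\top Sy)^2\le(x^\top Sx)(y^\top Sy)$ gives
$$
a^2\le20\,b\sqrt{gm/h}+5\sqrt2\,g/\sqrt m ,
$$
which contradicts \eqref{EQ:three}.
\epr

\noindent{\sc Proof of Theorem~\ref{TH:free}.} It is enough to construct the matrices in some dimension at most $p$. We then append a zero block in $(i)$ or an identity block in $(ii)$, and restrict $S$ to the leading block.

We first prove $(i)$. Let $m=\lfloor c_0k\rfloor$ and $b=m^{-1/q}$, where $c_0\le1/3$ is so small that $9^{1/q}Kk^{1/2-1/q}\le b\sqrt m/4$. We take $A=vv^\top$ with $|v|_q^q\le3$. Then $|A|_q^q\le9$, and so $\|S-A\|\le b\sqrt m/4\le1/4$.

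Suppose that $q/4\ge2-2/q$. Apply Lemma~\ref{LEM:three} with $g=1$, $h=\lfloor c_1m^{q/4}\rfloor$, $a=h^{-1/q}$ and $Z=b^2J_m$. Since $1-1/q\le q/8$, the left-hand side of \eqref{EQ:three} is at most $20(\sqrt{2/c_1}+1)m^{-1/2}$. On the other hand, $c_1^{-2/q}m^{-1/2}\le a^2\le1/h$. Thus \eqref{EQ:three} holds for small $c_1$, and $|S|_0>hm/4\ge ck^{1+q/4}$.

Suppose now that $q/4<2-2/q$, so that $q>1$. Take $v=(1,b\one_m)$, $x=(1,0,\dots,0)$, $y=(0,\one_m)$ and $M=|S|_0+m$. We bound the sum of the entries of a sparse block by its Frobenius norm, as \citet{BDMRSW24} do for sparsifiers of $J_m$. This gives
$$
x^\top Sx\le5/4,\qquad x^\top Sy\ge3bm/4,\qquad y^\top Sy\le Mb^2+b\sqrt{Mm}/4 .
$$
If $M\le b^2m^3/4$, then $y^\top Sy\le3b^2m^2/8$ because $b^2m\le1$. This contradicts $(x^\top Sy)^2\le(x^\top Sx)(y^\top Sy)$. Hence $|S|_0>m^{3-2/q}/4-m\ge ck^{3-2/q}$.

To prove $(ii)$, define $b$ by $b^{2-q}=864K^2\tau^{2-q}$ and take
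$$
g=\lceil b^{-q}\rceil,\quad m=\lceil b^{-1-q}\rceil,\quad P=\lfloor c_1b^{-q(1-q)/4}\rfloor,\quad h=Pg,\quad a=P^{-1/q}.
$$
The left-hand side of \eqref{EQ:three} is at most $80b^{(1-q)/2}$, while $c_1^{-2/q}b^{(1-q)/2}\le a^2\le1/P$. Thus Lemma~\ref{LEM:three} applies for small $c_1$, and we use it with $Z=mb^2I_m$. For small $\tau$, the matrix $A$ has order at most $3m$, its diagonal entries are at most one, and $|A|_q^q\le4g^2+4gmb^q\le12m$. Let $Q$ be diagonal with entries $1-a_{ii}$, and put
$$
\Sigma=\begin{pmatrix}A&A\\A&A\end{pmatrix}+\begin{pmatrix}Q&-Q\\-Q&Q\end{pmatrix}.
$$
This matrix is PSD with unit diagonal, and $|\Sigma|_q^q\le R$ for $R=54m$. The average $S'$ of the four blocks of $S$ is PSD and satisfies $|S'|_0\le|S|_0$ and $\|S'-A\|\le K\psi\le b\sqrt{gm}/4$. Therefore $|S|_0>Pgm/4$, and $gm$ is of order $k$.
\epr

For $q\le1/2$, the error $\psi$ in part $(ii)$ stays bounded. The example then lies, for large enough $p$, in the range where [RT] prove that $\psi$ is the minimax rate.

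\medskip

{\bf Sparse PSD approximation and optimal sizes.} We now give a form of \eqref{EQ:stechkin} that holds inside the PSD cone. Set
$$
\theta=\max\Big(\frac{q}{4-q},\ 2-\frac2q\Big).
$$
For $0<q<2$, the maximum equals $2-2/q$ exactly when $q\ge4/3$.

\begin{TH1}\label{TH:up}
Let $0<q<2$ and $1\le k\le p^2$. For every $p\times p$ PSD matrix $A$ with $|A|_q^q\le R$, there exists a PSD matrix $S$ such that
\begin{equation}\label{EQ:up}
|S|_0\le17\,k\,\min(k,\,p^2/k)^{\theta},\qquad \|S-A\|\le13\,R^{1/q}k^{\frac12-\frac1q}.
\end{equation}
If, in addition, $k\ge p$ and $\max_j|a_{(j)}|_q^q\le R/p$, then $\theta$ can be replaced by $\max(0,\,2-2/q)$.
\end{TH1}
\noindent{\sc Proof.} By scaling we may assume that $R=1$. The set $H=\{j:|a_{(j)}|_q^q>1/k\}$ has at most $m=\min(k,p)$ elements. Let $A'$ be obtained from $A$ by deleting the off-diagonal entries outside $H\times H$. Then $A'$ is PSD, and
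$$
\|A-A'\|^2\le2\sum_{j\notin H}|a_{(j)}|_q^2\le2k^{1-2/q}.
$$
Put $M=k(m^2/k)^\theta$ and $d=\lceil M/m\rceil$. Since $M\ge m$, we have $d\le2M/m$.

If $q\ge4/3$, let $E$ be the off-diagonal part of $A'$. By H\"older's inequality, $|E|_{4/3}^2\le m^{3-4/q}$. If $q<4/3$, let $E$ consist of the off-diagonal entries of $A'$ of modulus at most $M^{-1/q}$. Then $|E|_{4/3}^2\le M^{3/2-2/q}$. In both cases $|A'-E|_0\le M$, and the definition of $\theta$ gives
$$
(m/M)\,|E|_{4/3}^2\le k^{1-2/q}.
$$
Apply Lemma~\ref{LEM:major} to $E$ on the coordinates in $H$, and set $S=A'-E+F$. Then $S\succeq A'\succeq0$, $|S|_0\le M+8dm\le17M$, and $\|S-A'\|^2\le128k^{1-2/q}$. As $\sqrt2+\sqrt{128}<13$, this proves \eqref{EQ:up}.

Under the column constraint, take $A'=A$ and $m=p$, define $M$ and $d$ with the new exponent, and use the other bound in Lemma~\ref{LEM:major}. For $q\ge1$, the off-diagonal part $E$ of $A$ has $\|E\|_1\le p^{1-2/q}$. For $q<1$, let $E$ consist of the off-diagonal entries of modulus at most $k^{-1/q}$, so that $\|E\|_1\le k^{1-1/q}/p$. In both cases $|A-E|_0\le M$ and $p^2\|E\|_1^2/M\le k^{1-2/q}$, and we conclude as before.
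\epr

For $4/3\le q<2$, Theorems~\ref{TH:free} and~\ref{TH:up} show that the dimension-free size is of exact order $k^{3-2/q}$. Equivalently, the best error that PSD matrices of size $M$ can guarantee is of order $|A|_qM^{-(2-q)/(6q-4)}$, compared with $|A|_qM^{-(2-q)/(2q)}$ in \eqref{EQ:stechkin}.

We return to estimation. Let $X_1,\dots,X_n$ be independent with distribution $\cN_p(0,\Sigma)$, where $\Sigma$ has unit diagonal. Let $\Sigma^*$ be the matrix $n^{-1}\sum_lX_lX_l^\top$ with its diagonal reset to one. From now on,
$$
\tau=10\sqrt{(\log p)/n},
$$
and $\tilde\Sigma$ is the estimator of [RT], which soft-thresholds the off-diagonal entries of $\Sigma^*$ at level $\tau$. For a class $\cG$, let $M_K(\cG)$ be the least $M$ for which some PSD estimator $\hat\Sigma$ satisfies
$$
\inf_{\Sigma\in\cG}P_\Sigma\big(\|\hat\Sigma-\Sigma\|\le K\psi,\ |\hat\Sigma|_0\le M\big)\ge1/2 .
$$

\begin{cor}\label{COR:size}
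Let $\cG=\cG_q^{(0)}(R)$ with $4/3\le q<2$, or $\cG=\cG_q^{(1)}(R/p)$ with $1<q<2$. Fix $\eta>0$ and $K\ge16$. If \eqref{EQ:ass} holds and $p\ge p_0(q,\eta,K)$, then
$$
p^{-\eta}\,k^+\le M_K(\cG)\le17\,k^+ .
$$
Without the PSD requirement, size $4k$ is sufficient.
\end{cor}
\noindent{\sc Proof.} The lower bound is Theorem~\ref{TH:low}. For the upper bounds, consider the event $\cE=\{\max_{i,j}|\sigma^*_{ij}-\sigma_{ij}|\le\tau/2\}$. By the identity $4xy=(x+y)^2-(x-y)^2$, for $i\ne j$ we can write
$$
\sigma_{ij}^*-\sigma_{ij}=\frac{1+\sigma_{ij}}2\,\zeta-\frac{1-\sigma_{ij}}2\,\zeta',
$$
where $\zeta$ and $\zeta'$ are distributed as $\chi_n^2/n-1$. The standard bound $P(|\zeta|>t)\le2e^{-nt^2/8}$ for $0<t<1$ gives $P_\Sigma(\cE)\ge1-2p^2e^{-n\tau^2/32}\ge1-2/p$.

On $\cE$ we have, for $i\ne j$,
\begin{equation}\label{EQ:soft}
|\tilde\sigma_{ij}-\sigma_{ij}|\le\min(|\sigma_{ij}|,3\tau/2),\qquad |\tilde\sigma_{ij}|\le|\sigma_{ij}|\,I(|\sigma_{ij}|>\tau/2).
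\end{equation}
Hence $\|\tilde\Sigma-\Sigma\|\le3\psi/2$ and $|\tilde\Sigma|_0\le4k$. Let $\bar\Sigma$ be the projection of $\tilde\Sigma$ on the compact convex set $\cG$, so that $\|\bar\Sigma-\Sigma\|\le3\psi/2$. Apply Theorem~\ref{TH:up} to $\bar\Sigma$, noting that $k\ge p$ and $R^{1/q}k^{1/2-1/q}=\psi$. We obtain a PSD estimator of size at most $17k^+$ whose error on $\cE$ is at most $16\psi$.
\epr

This estimator uses $q$ and $R$. It requires one convex projection and the deterministic polynomial-time algorithm of \citet{BSS12}.

The first condition in \eqref{EQ:ass} asks that $n$ be at least a small power of $p$, and the third that $k$ not exceed the number of entries. The second marks a real transition for the column class. Indeed, let $q>1$ and $\Sigma\in\cG_q^{(1)}(R/p)$. By \eqref{EQ:soft}, on $\cE$ we have $|\tilde\sigma_{(j)}|_1\le2R\tau^{1-q}/p$ for all $j$. If $R\tau^{1-q}\le p/2$, then $\tilde\Sigma$ is diagonally dominant, hence PSD, and size $4k$ suffices. Once $R\tau^{1-q}$ exceeds $p^{1+\eta}$, the required size is about $k^+$.

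The bound on $|S|_1$ in Theorem~\ref{TH:low} has a consequence for the estimator of \citet{XMZ12},
$$
\check\Sigma=\mathop{\mathrm{argmin}}_{S\succeq0}\big\{\|S-\Sigma^*\|^2+2\tau|S|_1\big\}.
$$
Without the constraint, the minimizer is $\tilde\Sigma$. Take $1<q<2$, $R=p$ and $n=\lceil p^\gamma\rceil$ with $0<\gamma<2-2/q$. Comparing the objective at $\check\Sigma$ and at $I_p$ shows that, on $\cE$,
$$
\tau|\check\Sigma|_1\le\|I_p-\Sigma\|^2\le p\qquad\text{for all }\Sigma\in\cG_q^{(1)}(1).
$$
Thus $|\check\Sigma|_1<p^{2-1/q-\eta}$ for small $\eta$ and large $p$. Now apply Theorem~\ref{TH:low} with $p^{-\eta/(q-1)}$ in place of $\tau$. It provides $\Sigma\in\cG_q^{(1)}(1)$ for which, with probability at least $1-2/p$,
$$
\|\check\Sigma-\Sigma\|^2>p^{1-\eta(2-q)/(q-1)},\qquad\text{while}\qquad\|\tilde\Sigma-\Sigma\|^2\le Cp\Big(\frac{\log p}{n}\Big)^{1-q/2}.
$$
Since $\eta$ is arbitrarily small, the worst-case squared error of $\check\Sigma$ is at least $p^{1-o(1)}$. The constant estimator $I_p$ already achieves $p$.

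For $q<1$, the two notions of sparsity in [RT] behave differently. Under the column constraint, sparsification gives size $O(k)$, whereas Theorem~\ref{TH:free}$(ii)$ shows a polynomial loss under the global one. We have not found the exact exponent for global sparsity when $q<4/3$. The dimension-free size lies between $k^{1+\max(q/4,\,2-2/q)}$ and $k^{1+q/(4-q)}$, that is, between $k^{5/4}$ and $k^{4/3}$ for $q=1$. We also do not know whether the loss at $q=1$ persists for matrices with unit diagonal.

\end{document}
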